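\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Overlapping Broadcasts and General Multicast on Fully Connected,
  One-ported Networks: Load $L$ in $L+O(\sqrt{L}\log^2(pL))$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We construct schedules for arbitrary multicast problems in fully
  connected, $1$-ported, bidirectional networks of $p$ processors. Every
  indivisible block has its own set of initial holders and its own set of
  destinations, and any processor may forward any block. A linear program
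  gives a lower bound $L$ on the number of rounds. We show that
  $L+O(\sqrt{L}\log(2L)\log(pL))$ rounds suffice for every instance, and
  that $(1+o(1))L$ rounds suffice whenever $L/\log p\to\infty$. The
  schedules are computed centrally in expected polynomial time. For such
  loads, this lowers the approximation ratio for full-duplex data migration
  with cloning from $4+o(1)$ to $1+o(1)$. If each processor takes part in at
  most $n$ single-block broadcasts, on arbitrarily overlapping groups, then
  $L\leq n$. If each processor originates at most $h$ and demands at most
  $h$ blocks, then $L\leq 4h/3$, and the constant is best possible. The
  additive term is optimal up to logarithmic factors: for large $p$ and
  $\log p\leq n\leq p^{1/4}$, there are instances with only two roots and
  $L=n$ that need $n+\Omega(\sqrt{n\log p})$ rounds.
\end{abstract}

\section{Introduction}

Equally sized blocks of data are to be redistributed among $p\geq 2$ fully
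connected processors. Block $j$ starts out at a set $S_j$ of \emph{holders}
and has to reach a set $D_j$ of \emph{destinations}. The two sets are
non-empty and disjoint, and otherwise arbitrary. A block's only holder is
called its \emph{root}. In a \emph{communication round}, each processor may
send one block that it has, and may at the same time receive one block.
Blocks are neither split nor combined, and a processor may forward blocks
that it does not need itself. We call this the \emph{multicast problem}, and
write $\OPT$ for the least number of rounds that solves it. It includes the
broadcast, scatter, gather, allgather and all-to-all operations of MPI (the
Message-Passing Interface), their irregular and neighborhood versions, and
any number of such operations running concurrently.

Two extreme cases are classical. When every block has one root and one
destination, K\"onig's edge-coloring theorem says that $\OPT$ is the largest
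number of blocks that a processor has to send or has to receive. When one
root sends $n$ blocks to everybody, $\OPT=n-1+\ceiling{\log_2
p}$~\cite{JohnssonHo,BKS,TraffRipke,Jia}. Tr\"aff~\cite{Traff22,Traff24}
computes optimal broadcast schedules locally and with a circulant
communication pattern. Because the pattern is the same for all roots, many
broadcasts can share it, which gives his algorithm for irregular allgather.
The sharing requires that all broadcasts run on the same set of processors.
This paper asks how many rounds are needed when they do not.

For general instances, the guarantees that we know of lose a constant
factor. Khuller, Kim and Wan~\cite{KKW} studied the problem as \emph{data
migration with cloning}, and gave a $9.5$-approximation for the half-duplex
model. Khuller, Kim and Malekian~\cite{KKM} improved this to $6.5+o(1)$, and
obtained $4+o(1)$ for the full-duplex model considered here.
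Gonzalez~\cite{Gonzalez} showed that $2h$ rounds suffice if every processor
originates at most $h$ and demands at most $h$ blocks, in a stronger model
where one send operation can reach many receivers. For prescribed paths or
trees in arbitrary networks, the scheduling theorems of~\cite{LMR,HHW}
likewise lose a constant factor on the congestion. Linear programs describe
the optimal throughput for arbitrarily divisible data, see~\cite{Yang} for a
recent, general treatment. They lead to asymptotically optimal schedules
when a fixed set of communication tasks is repeated sufficiently
often~\cite{BertsimasGamarnik,BLMR}. In our setting, no two blocks need be
alike, and the number of rounds may be far smaller than $p$.

We define a \emph{load} $L\leq\OPT$ by a linear program, and construct for
every instance and every $0<\varepsilon\leq 1$ schedules with
\[
  L+O\bigl(\sqrt{L}\log(2L)\log(pL)\bigr)
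  \qquad\text{and}\qquad
  (1+\varepsilon)L+O(\varepsilon^{-3}\log p)
\]
rounds (Theorem~\ref{thm:main}). This determines $\OPT$ up to a factor
$1+o(1)$ whenever $L/\log p\to\infty$. For loads of order $\log p$ or less,
we claim no improvement over~\cite{KKM}. Two consequences hold when $n$ and
$h$ grow faster than $\log p$. Overlapping broadcasts with $n$ blocks per
processor take $(1+o(1))n$ rounds, as a single $n$-block broadcast does
(Theorem~\ref{thm:overlap}). Gonzalez's $2h$ drops to $(4/3+o(1))h$ in our
weaker model, where this constant is optimal (Theorem~\ref{thm:hrel}). The
logarithmic additive term of single-root broadcast does not carry over,
however. Two roots can already force a term of order $\sqrt{n\log p}$
(Theorem~\ref{thm:lower}).

The schedules are pipelines of $K$ batches, and filling the pipeline costs
about $L/K$ rounds. With random batches, port loads fluctuate by about
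$\sqrt{L/K}$ in each batch, so that the total loss is of order $L^{2/3}$ at
best. A similar obstacle is familiar from input-queued switches~\cite{STZ}.
Our main tool, Lemma~\ref{lem:batch}, lets each block straddle two
consecutive batches, and thereby reduces the fluctuation at all ports to a
polylogarithmic amount that is independent of the load.

\section{The Schedule Computation}

Throughout, $\log$ is the binary logarithm, $q=\ceiling{\log p}$, and
$d_j=|D_j|$. We write $x=y\pm z$ for $|x-y|\leq z$, coordinatewise for
vectors. An \emph{exchange} is a multiset of transfers whose senders already
have the blocks in question. By K\"onig's theorem, an exchange in which each
processor sends at most $h$ and receives at most $h$ blocks can be done in
$h$ rounds. For this, and for the standard facts on network flows and their
integrality that we use, see~\cite{Schrijver}.

We need two concentration bounds. \emph{Bernstein's inequality} says that a
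sum of independent, mean-zero variables, each of absolute value at most $B$
and with total variance at most $W$, exceeds $z$ in absolute value with
probability at most $2\exp(-z^2/(2W+2Bz/3))$. The \emph{matrix Chernoff
bound}~\cite{Tropp} concerns independent, positive semidefinite $N\times N$
matrices of norm at most $B$ whose expectations sum to the identity. Their
sum has an eigenvalue below $1/2$ with probability at most $Ne^{-1/(8B)}$.

\subsection{The load of an instance}

A \emph{route} for block $j$ consists of a holder $\sigma\in S_j$ and a
\emph{distributor} $w$, with $w=\sigma$ or $w\notin S_j$. Its transfers are
the \emph{feed} $\sigma\to w$, absent if $w=\sigma$, and the
\emph{deliveries} $w\to u$ for $u\in D_j\setminus\{w\}$. For $d_j=1$ we
exclude $w\in D_j$, which gives the same transfer as $w=\sigma$. A route thus
has between $d_j/2$ and $d_j$ deliveries. Such depth-two trees were used for
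fluid content distribution by Li, Chou and Zhang~\cite{Mutualcast}.

Give every block a probability distribution on its routes. The \emph{load}
$L$ of the instance is the least number for which this can be done such that
every processor, in expectation and over all blocks, sends at most $L$ times
and receives at most $L$ times. This is a linear program with at most $p^2$
variables per block. Every route reaches every destination, so $L\geq 1$ and
there are at most $pL$ blocks.

\begin{lemma}
  \label{lem:load}
  Every instance has $\OPT\geq L$.
\end{lemma}

\begin{proof}
  Fix a schedule and a block with $d$ destinations, and let processor $v$
  send this block $n_v$ times. It suffices to find a distribution on routes
  under which $v$ sends at most $n_v$ times in expectation, and receives the
  block only if it does so in the schedule. Let $N_S,N_D,N_R$ be the sums of
  $n_v$ over the holders, the destinations and the remaining processors.
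  Then $N_S\geq 1$. The sum $N_S+N_D+N_R$ is at least $d$, and at least
  $d+1$ if $N_R>0$.

  Choose holder $\sigma$ with probability $n_\sigma/N_S$. If $N_S\geq d$,
  take $w=\sigma$. Otherwise $d\geq 2$, and we independently take $w=\sigma$
  with probability $a=(N_S-1)/(d-1)$. Holder $\sigma$ then sends
  $(n_\sigma/N_S)(ad+1-a)=n_\sigma$ times in expectation. Spread the
  remaining probability $1-a$ over the non-holders, giving at most
  $n_w/(d-1)$ to a destination $w$ and at most $n_w/d$ to any other $w$.
  This is possible if
  \[
    \frac{N_D}{d-1}+\frac{N_R}{d}\geq\frac{d-N_S}{d-1}.
  \]
  The inequality is immediate for $N_R=0$ and for $N_R\geq d$. For
  $0<N_R<d$, it follows from $N_R/d\geq(N_R-1)/(d-1)$ and $N_D+N_R-1\geq
  d-N_S$.
\end{proof}

\subsection{Examples}
\label{sec:examples}

If all blocks have one root and one destination, then $L=\OPT$ by K\"onig's
theorem. An $n$-block broadcast has $L=n$.

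The load can exceed the number of blocks that any processor originates or
demands. Let $p=6$ and let $h$ be even. Each processor $v\in\{0,1,2,3\}$ is
the root of $h/2$ blocks with the two destinations $(v+1)\bmod 4$ and
$(v+2)\bmod 4$, and of $h/2$ blocks with the single destination $4+(v\bmod
2)$. Every processor originates at most $h$ blocks and demands exactly $h$.
In any schedule, count the sends of processors $0,\ldots,3$ together with the
receives of processors $4,5$. A block that reaches $4$ or $5$ contributes a
send and a receive, and any other block contributes at least two sends. The
$4h$ blocks contribute at least $8h$, and a round at most $6$. Hence
$\OPT\geq 4h/3$, and the same count gives $L\geq 4h/3$. Counting over disjoint
copies extends both bounds to every $p$ divisible by $6$.

\subsection{Two auxiliary constructions}

The first construction loses a constant factor. We will use it only for a
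small amount of auxiliary traffic.

\begin{lemma}
  \label{lem:halving}
  If every block has a root, and every processor is the root of at most $h$
  blocks and a destination of at most $h$ blocks, then $3h+q$ rounds suffice.
\end{lemma}

\begin{proof}
  Choose $H_j^0\subseteq D_j$ of size $2^{\floor{\log d_j}}$. Given the sets
  $H_j^i$, pair up the members of each set that is not a singleton. The pairs
  form a multigraph $G_i$ on the processors. Using Euler tours, orient $G_i$
  so that in-degree and out-degree differ by at most one at every vertex.
  Let $H_j^{i+1}$ consist of the tails of the pairs of block $j$, or be equal
  to $H_j^i$ if that is a singleton. By induction, $G_i$ has degree at most
  $\ceiling{h/2^i}$, and all $H_j^q$ are singletons.

  First, the roots send their blocks to these singletons, in $h$ rounds. For
  $i=q-1,\ldots,0$, the tails in $G_i$ then send to the heads, in
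  $\ceiling{h/2^{i+1}}$ rounds. Finally, each member of $H_j^0$ serves at
  most one member of $D_j\setminus H_j^0$, in $h$ rounds.
\end{proof}

The second construction is a variant of Walker's alias method~\cite{Walker}.

\begin{lemma}
  \label{lem:alias}
  Let the processors have positive integer capacities $c_w$ with sum $R$.
  Any $\nu$ items with positive integer sizes of total at most $R$ can be cut
  into integer pieces and assigned such that processor $w$ gets total size at
  most $c_w$, from at most $2\nu c_w/R+4$ items.
\end{lemma}

\begin{proof}
  Assume $\nu\geq 1$, scale the sizes up to total $R$, and cut $[0,R]$ into
  $\nu$ slots of length $\kappa=R/\nu$. A smallest item has size at most
  $\kappa$ and a largest has size at least $\kappa$. Put a smallest item into
  a slot and fill the slot up from a largest one. This leaves $\nu-1$ items
  of total size $(\nu-1)\kappa$. By induction, every slot is filled from at
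  most two items. Now cut $[0,R]$ into intervals of lengths $c_w$. The
  interval of $w$ overlaps at most $c_w/\kappa+2$ slots. Scaling back gives a
  fractional assignment as required. By flow integrality, there is an
  integer assignment that uses no further item-processor pairs.
\end{proof}

\subsection{Cutting a graph into batches}

Let $G$ be a bipartite multigraph with $N\geq 2$ vertices whose edges are
partitioned into matchings, called \emph{jobs}. Let $K=2^k$ with $k\geq 1$.
We write $\one_v$ and $\one_U$ for the indicator vectors of a vertex and of a
vertex set. For an edge $e$ with left end $u$ and right end $w$, and for a
job $j$, put
\[
  b_e=\one_u-\one_w,\qquad b_j=\sum_{e\in j}b_e,\qquad
  \Lambda_j=\sum_{e\in j}b_eb_e^{\mathsf T},\qquad
  M=\frac1K\sum_j\Lambda_j .
\]
Thus $KM$ is the Laplacian of $G$, and $b=\sum_jb_j$ is the degree vector
with negated entries on the right side. We write $M+\lambda$ for $M$ plus
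$\lambda$ times the identity.

The next estimate does not depend on the sizes of the jobs. Bounding
gradients of a random walk kernel by its entropy is a known technique, see
for instance~\cite{BDKY}.

\begin{lemma}
  \label{lem:green}
  Let $v$ be a vertex, $\lambda>0$, and $g=(M+\lambda)^{-1}\one_v$. Then
  $|\ip{g}{b_j}|\leq 1/\lambda$ for every job $j$, and
  $\sum_j\ip{g}{b_j}^2\leq K\ln N/(2\lambda)$.
\end{lemma}

\begin{proof}
  The matrix $M+\lambda$ is strictly diagonally dominant with non-positive
  off-diagonal entries. Therefore $g$ is positive on the component of $v$ and
  zero elsewhere, and we restrict all sums to this component. The columns of
  $M$ sum to zero, so $\pi=\lambda g$ is a probability vector. Since a job is
  a matching, $\sum_{uw\in j}(g_u+g_w)\leq 1/\lambda$, which proves the first
  claim.

  The logarithmic mean of two positive numbers is at most their arithmetic
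  mean. Together with Cauchy--Schwarz, this gives
  \[
    \ip{g}{b_j}^2\leq\frac1\lambda\sum_{uw\in j}\frac{(g_u-g_w)^2}{g_u+g_w}
    \leq\frac1{2\lambda}\sum_{uw\in j}(g_u-g_w)(\ln\pi_u-\ln\pi_w).
  \]
  The right-hand sides sum to $\frac{K}{2\lambda}\ip{Mg}{\ln\pi}$. Since
  $Mg=\one_v-\pi$, we have
  $\ip{Mg}{\ln\pi}=\ln\pi_v-\sum_u\pi_u\ln\pi_u\leq\ln N$.
\end{proof}

We use batches $0,\ldots,K$ with weights $\omega_0=\omega_K=1/(2K)$ and
$\omega_t=1/K$ for $0<t<K$.

\begin{lemma}
  \label{lem:batch}
  Let $G$ have maximum degree at most $\Delta$, and let $\ell=\ln(16NK)$. For
  some
  \[
    s=O\bigl(\min\{k\ell^2,\ \sqrt{\Delta\ell/K}+\ell\}\bigr),
  \]
  the edges can be assigned to batches such that every job lies within two
  consecutive batches, and every vertex $v$ has $\omega_t\deg(v)\pm s$ edges
  in batch $t$, for every $t$. The assignment can be found in expected time
  polynomial in $K$ and the size of $G$.
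\end{lemma}

\begin{proof}
  For the second bound, put each whole job into batch $t$ with probability
  $\omega_t$, independently, and apply Bernstein's inequality and a union
  bound.

  For the first bound, let $\mu=\ceiling{64k\ell^2}$. Give the jobs
  independent, uniform times $\tau_j\in\{1,\ldots,K\}$. Job $j$ will be
  divided between batches $\tau_j-1$ and $\tau_j$. The fluctuation
  accumulated up to time $t$ is
  \[
    Z(t)=\sum_{j:\tau_j\leq t}b_j-\frac tK\,b,\qquad 0\leq t\leq K.
  \]
  We split $Z(t)$ into a part that is cancelled by dividing the jobs
  suitably, and a part that changes slowly with $t$.

  \emph{Splitting the fluctuation.} Let $I$ range over the dyadic intervals
  in $\{1,\ldots,K\}$ of length at least two. Let $\psi_I$ be $1$ on the
  lower half of $I$, $-1$ on the upper half, and $0$ elsewhere. These Haar
  functions are an orthogonal basis for the functions with sum zero. With
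  \[
    a_I(t)=\frac1{|I|}\sum_{\tau\leq t}\psi_I(\tau),\qquad
    Z_I=\sum_j\psi_I(\tau_j)b_j,
  \]
  we therefore have $Z(t)=\sum_Ia_I(t)Z_I$. Here $0\leq a_I(t)\leq 1/2$, and
  $a_I(t)=0$ unless $t\in I$. Define
  \[
    y_I=(M+\mu|I|)^{-1}Z_I,\qquad y(t)=\sum_Ia_I(t)y_I,\qquad
    r(t)=\mu\sum_I|I|\,a_I(t)y_I .
  \]
  Then $y(0)=r(0)=r(K)=0$, and
  \begin{equation}
    \label{eq:split}
    Z(t)=My(t)+r(t),\qquad r(t)-r(t-1)=\mu\sum_I\psi_I(t)y_I .
  \end{equation}
  We claim that with probability at least $3/4$, for all $1\leq t\leq K$,
  \begin{equation}
    \label{eq:small}
    \|y(t)\|_\infty\leq 1/8,\qquad\|r(t)-r(t-1)\|_\infty\leq\mu/8 .
  \end{equation}
  Fix $t$ and a vertex $v$, and let $g_I=(M+\mu|I|)^{-1}\one_v$. The
  $v$-coordinates of $y(t)$ and of $(r(t)-r(t-1))/\mu$ both have the form
  $\sum_jX_j$, where
  \[
    X_j=\sum_{I\ni t}\theta_I\,\psi_I(\tau_j)\ip{g_I}{b_j}
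  \]
  with fixed coefficients $|\theta_I|\leq 1$. The $X_j$ are independent and
  have mean zero. The intervals containing $t$ have lengths $2,4,\ldots,2^k$,
  so Lemma~\ref{lem:green} gives $|X_j|\leq 1/\mu$. Orthogonality and
  Lemma~\ref{lem:green} give
  \[
    \sum_j\mathrm{E}X_j^2\leq\sum_{I\ni t}\frac{|I|}{K}\sum_j\ip{g_I}{b_j}^2
    \leq\frac{k\ln N}{2\mu}.
  \]
  By Bernstein's inequality, $|\sum_jX_j|>1/8$ has probability at most
  \[
    2\exp\Bigl(-\frac{\mu}{64(k\ln N+1/12)}\Bigr)\leq 2e^{-\ell}=\frac1{8NK}.
  \]
  There are $2NK$ such events, and~\eqref{eq:small} follows.

  \emph{The jobs of one time preserve cuts.} Let $E_t$ be the set of edges of
  the jobs with $\tau_j=t$, and let $M_t=\sum_{j:\tau_j=t}\Lambda_j$ be its
  Laplacian. Then $\mathrm{E}M_t=M$, and every $\Lambda_j$ has norm at most
  $2$. View $M_t+\mu$ as a sum of one random matrix per job and $\mu$ copies
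  of the identity, and multiply each on both sides by $(M+\mu)^{-1/2}$. The
  matrix Chernoff bound applies with $B=2/\mu$. Except with probability
  $KNe^{-\mu/16}\leq 1/4$, we get $M_t+\mu\succeq(M+\mu)/2$ for all $t$.
  Consequently, for every vertex set $U$,
  \begin{equation}
    \label{eq:cuts}
    \one_U^{\mathsf T}M\one_U\leq 2\,\mathrm{cut}_t(U)+\mu|U|,
  \end{equation}
  where $\mathrm{cut}_t(U)$ counts the edges of $E_t$ with exactly one end in
  $U$. Fix times for which~\eqref{eq:small} and the matrix inequalities hold.

  \emph{Dividing the jobs.} For $1\leq t\leq K$, let $\bar
  y=(y(t-1)+y(t))/2$. Every edge has $|\ip{b_e}{\bar y}|\leq 1/4$, so
  by~\eqref{eq:cuts},
  \[
    |\ip{M\bar y}{\one_U}|\leq\tfrac14\one_U^{\mathsf T}M\one_U
    \leq\tfrac12\mathrm{cut}_t(U)+\tfrac14\mu|U| .
  \]
  Give the edges of $E_t$ capacity $1/2$ in both directions, and join every
  vertex to one new vertex by an edge of capacity $\mu/4$. The last
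  inequality is the cut condition for routing the demands $-M\bar y$, which
  sum to zero, in this network. By the max-flow min-cut theorem, there are
  $z_e\in[-1/2,1/2]$ with $\sum_{e\in E_t}z_eb_e=-M\bar y\pm\mu/4$. By flow
  integrality, the numbers $1/2+z_e$ can be rounded to $\xi_e\in\{0,1\}$ such
  that
  \[
    \sum_{e\in E_t}\xi_eb_e=\frac12\sum_{j:\tau_j=t}b_j-M\bar y\pm(\mu/4+1).
  \]
  Put $e\in E_t$ into batch $t-1$ if $\xi_e=1$, and into batch $t$ otherwise.

  Let $P(t)$ be the sum of $b_e$ over the batches $0,\ldots,t-1$. Then
  $P(0)=0$ and $P(K+1)=b$. For $1\leq t\leq K$, equation~\eqref{eq:split}
  gives
  \begin{align*}
    P(t)&=\frac{t-1/2}{K}\,b+\frac{Z(t-1)+Z(t)}2-M\bar y\pm(\mu/4+1)\\
        &=\frac{t-1/2}{K}\,b+\frac{r(t-1)+r(t)}2\pm(\mu/4+1).
  \end{align*}
  By~\eqref{eq:small} and $r(0)=r(K)=0$, we obtain
  $P(t+1)-P(t)=\omega_tb\pm(5\mu/8+2)$ for all $0\leq t\leq K$. Hence $s=\mu$
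  works. A random trial succeeds with probability at least $1/2$, and the
  rest is linear algebra and flow computations.
\end{proof}

\subsection{The multicast algorithm}

Lemma~\ref{lem:batch} does not apply directly to routes, because the
deliveries of a block form a star. We turn stars of size about $d$ into
matchings by splitting the distributor into about $d$ \emph{lanes}. The error
at the distributor then grows from $s$ to about $ds$ per batch. On the other
hand, about $d$ deliveries can be handed to another processor at the price of
one transfer. We therefore keep a reserve of blocks whose deliveries get
their senders only after the batches are known. The construction is shown as
Algorithm~\ref{alg:multicast}.

\begin{algorithm}
  \caption{The multicast schedule for $K=2^k$. Batches with numbers outside
    $0,\ldots,K$ are empty.}
  \label{alg:multicast}
  \begin{algorithmic}[1]
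    \State Solve the linear program for $L$ and draw a route for every block
    \State Mark a reserve of blocks as pooled
    \State Assign feeds and deliveries to batches
    \Comment Lemma~\ref{lem:batch}
    \State Assign the pooled deliveries of each batch to helpers
    \Comment Lemma~\ref{lem:alias}
    \For{phase $t=0,1,\ldots,K+2$}
    \State Distributors send the pooled blocks to the helpers of batch $t-2$
    \Comment Lemma~\ref{lem:halving}
    \State One exchange: feeds of batch $t$ and deliveries of batch $t-2$
    \EndFor
  \end{algorithmic}
\end{algorithm}

\paragraph{Routes.}
Fix $K=2^k\geq 2$, and now let $\ell=\log(pK)$. Block $j$ has \emph{class}
$i$, $0\leq i<k$, if $2^i\leq d_j<2^{i+1}$, and class $k$ if $d_j\geq K$. A
route in class $i$ has at least $2^{i-1}$ deliveries. In an optimal solution
of the linear program, let $F_w$ be the expected number of feeds sent by $w$,
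and $A_{w,i}$ the expected number of its deliveries in class $i$. Then
\begin{equation}
  \label{eq:budget}
  F_w+\sum_{i=0}^kA_{w,i}\leq L .
\end{equation}
Draw the routes independently. For a suitable
$\delta=O(\sqrt{L\ell}+\ell)$, the following hold together with probability
at least $1/2$, and we repeat the drawing until they do.
\begin{enumerate}
\item[(a)] Each $w$ sends at most $F_w+\delta$ feeds and receives at most
  $L+\delta$ transfers.
\item[(b)] Each $w$ is the distributor of at most $L+\delta$ blocks, of which
  at most $2L/K+\delta$ have class $k$.
\item[(c)] For $i<k$, each $w$ has $A_{w,i}\pm 2^{i+1}\delta$ deliveries in
  class $i$.
\item[(d)] For $i\leq k$, class $i$ has at most $\sum_wA_{w,i}+p\delta$
  deliveries in total.
\end{enumerate}
Indeed, the quantities in (a), (b), and (c) after division by $2^{i+1}$, are
sums of independent $[0,1]$-valued variables, and each sum has mean at most
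$L$. The quantity in (d) is a sum of at most $pL$ independent variables with
values $d_j-1$ or $d_j$. Bernstein's inequality and a union bound over
$O(pk)$ events apply.

Let $s$ be the least integer that is at least $\delta/K$, at least $q$, and
at least the error bound of Lemma~\ref{lem:batch} for $5pK$ vertices and
degree $L+\delta$. Thus
\begin{equation}
  \label{eq:s}
  Ks=O\Bigl(\sqrt{L\ell}+K\min\bigl\{k\ell^2,\ \sqrt{L\ell/K}+\ell\bigr\}\Bigr).
\end{equation}
For each $w$ and each $i<k$, mark $20Ks$ of the class $i$ blocks with
distributor $w$ as \emph{pooled}, or all of them if there are fewer. All
blocks of class $k$ are pooled. The remaining blocks are \emph{fixed}.

\paragraph{Batches.}
We build a bipartite multigraph with one job per block. A block of class $i$
with route $(\sigma,w)$ has the following edges.
\begin{itemize}
\item Its feed, if any, joins the left vertex $(\sigma,\mathrm{out})$ to the
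  right vertex $(w,\mathrm{in})$.
\item Its delivery to $u$ has the right end $(u,i)$. If the block is fixed,
  the left end is one of $2^{i+1}$ lanes that belong to $w$ and class $i$,
  with different lanes for different deliveries of the block. If the block is
  pooled, the left end is a dummy vertex that belongs to $u$.
\item If the block is pooled, it has a \emph{marker} edge between two
  further vertices that belong to $w$.
\end{itemize}
Every job is a matching. There are at most $p(2K+k+4)\leq 5pK$ vertices, and
their degrees are at most $L+\delta$ by (a) and (b). Lemma~\ref{lem:batch}
assigns the edges to batches with error at most $s$.

\paragraph{Spare capacity.}
Let $w$ have $\Phi_{w,i}$ fixed deliveries in class $i$, of which
$\Phi_{w,i,t}$ lie in batch $t$. Put
\[
  \rho_{w,i,t}=\omega_tA_{w,i}-\Phi_{w,i,t},\qquad
  c_{w,i,t}=\ceiling{\rho_{w,i,t}}+2s,\qquad R_{i,t}=\sum_wc_{w,i,t}.
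\]
Suppose first that $w$ has no fixed block in class $i$. Then
$\rho_{w,i,t}=\omega_tA_{w,i}$. This is at most $L/K$, and for $i<k$ it is at
most $21\cdot 2^{i+1}s$ by (c).

Suppose next that $w$ has a fixed block in class $i$. Then $i<k$, and $w$ has
exactly $20Ks$ pooled blocks in this class. The number of their deliveries
lies between $5\cdot 2^{i+1}Ks$ and $20\cdot 2^{i+1}Ks$. By (c) and
$\delta\leq Ks$,
\[
  4\cdot 2^{i+1}Ks\leq A_{w,i}-\Phi_{w,i}\leq 21\cdot 2^{i+1}Ks .
\]
Summing over the lanes gives $\Phi_{w,i,t}=\omega_t\Phi_{w,i}\pm 2^{i+1}s$.
Since $1/(2K)\leq\omega_t\leq 1/K$, it follows that
$2^{i+1}s\leq\rho_{w,i,t}\leq 22\cdot 2^{i+1}s$.

In both cases $\rho_{w,i,t}\geq 0$, and for all batches $t,t'$,
\begin{equation}
  \label{eq:cap}
  c_{w,i,t'}\leq 22\,c_{w,i,t},\qquad
  \frac{c_{w,i,t}}{2^i}=
  \begin{cases}O(s)&\text{if } i<k,\\O(s+L/K^2)&\text{if } i=k.\end{cases}
\end{equation}

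\paragraph{Helpers.}
Fix a class $i$ and a batch $t$. Summing over the vertices $(u,i)$ and using
(d), the batch has at most
\[
  \omega_t\Bigl(\sum_wA_{w,i}+p\delta\Bigr)+ps\leq\omega_t\sum_wA_{w,i}+2ps
\]
deliveries of class $i$. Subtracting the fixed ones shows that at most
$R_{i,t}$ of them are pooled. Suppose that these belong to $\nu$ different
blocks. Each such block has at least $2^{i-1}$ deliveries, all in batches
$t-1,t,t+1$. By~\eqref{eq:cap}, therefore, $\nu 2^{i-1}\leq 45R_{i,t}$.

Apply Lemma~\ref{lem:alias} with these blocks as items, their numbers of
deliveries in batch $t$ as sizes, and capacities $c_{w,i,t}$. Processor $w$
becomes the sender of at most $c_{w,i,t}$ pooled deliveries, from at most
$180c_{w,i,t}/2^i+4$ blocks. We call $w$ a \emph{helper} for these blocks. A
delivery from a helper to itself is omitted. Summing~\eqref{eq:cap} over the
classes, each processor is a helper for $O(ks+L/K^2)$ blocks in batch $t$.

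The same bound holds for distributors. By (b), $w$ is the distributor of at
most $20kKs+2L/K+\delta$ pooled blocks, so each batch contains $O(ks+L/K^2)$
of its markers. A pooled block with a delivery in batch $t$ has its marker in
batch $t-1$, $t$ or $t+1$. By Lemma~\ref{lem:halving}, the distributors can
thus supply all helpers of one batch in $O(ks+L/K^2)$ rounds, using $q\leq
s$.

\paragraph{Correctness and number of rounds.}
A block with a delivery in batch $t-2$ has its feed, if any, in batch $t-1$
or earlier. Its distributor therefore has the block when phase $t$ begins,
and its helpers have it before the exchange of that phase. Hence all
transfers are valid and all destinations are served.

In the exchange of a phase, a processor receives at most
$(L+\delta)/K+(k+2)s$ blocks by (a). Processor $w$ sends at most
$(F_w+\delta)/K+s$ feeds. In class $i$, it makes at most
\[
  \Phi_{w,i,t-2}+c_{w,i,t-2}\leq A_{w,i}/K+2s+1
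\]
deliveries. By~\eqref{eq:budget}, the exchange takes $L/K+O(ks)$ rounds. The
whole schedule has
\begin{equation}
  \label{eq:total}
  (K+3)\bigl(L/K+O(ks+L/K^2)\bigr)=L+O(L/K+kKs)
\end{equation}
rounds.

It remains to choose $K$. The second alternative in~\eqref{eq:s} bounds the
excess over $L$ by
\[
  O\bigl(L/K+k\sqrt{LK\ell}+kK\ell\bigr)=O(L/K+k^2K^2\ell)=O(L/K+K^3\log p).
\]
For a suitable $K=\Theta(1/\varepsilon)$, this is at most $\varepsilon
L+O(\varepsilon^{-3}\log p)$. Next, let $H=\log(2L)\log(pL)$. If $\sqrt
L<2H$, take $K=2$, for an excess of $O(L+\log p)=O(H\sqrt L)$. Otherwise,
take for $K$ the largest power of two not exceeding $\sqrt L/H$. Then
$k\ell\leq H$, and the first alternative in~\eqref{eq:s} bounds the excess
in~\eqref{eq:total} by $O(L/K+k\sqrt{L\ell}+Kk^2\ell^2)=O(H\sqrt L)$.
Together with Lemma~\ref{lem:load}, this proves our main result.

\begin{theorem}
  \label{thm:main}
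  Consider a multicast problem of load $L$ on $p$ fully connected,
  $1$-ported, bidirectional processors, any of which may forward any block.
  Then
  \[
    L\leq\OPT\leq L+O\bigl(\sqrt L\log(2L)\log(pL)\bigr),
  \]
  and $\OPT\leq(1+\varepsilon)L+O(\varepsilon^{-3}\log p)$ for every
  $0<\varepsilon\leq 1$. The constants are absolute. Schedules within these
  bounds can be computed in expected time polynomial in $p$, the number of
  blocks and, for the second bound, $1/\varepsilon$.
\end{theorem}

The theorem carries over to reductions. Suppose that every block has a root,
which is to obtain the sum of one value from each member of $D_j$ under a
commutative, associative operator. A message carries a partial sum for one
block. After removing redundant transfers, a multicast schedule sends each
block along a tree, and running it backwards performs the reductions.
Conversely, a reduction schedule contains a time-respecting path from each
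contributor to the root, so its reversal contains a multicast schedule. The
two problems thus have the same optimum.

\subsection{Overlapping broadcasts and multicast $h$-relations}

In this section, every block has a root. Suppose that every processor is
root or destination of at most $n$ blocks in total. Send blocks with $d_j=1$
directly, and choose a uniformly random destination as the distributor of any
other block. For each block, the root sends once, and each destination
receives once and sends less than once in expectation. Hence $L\leq n$, and
Theorem~\ref{thm:main} gives the following.

\begin{theorem}
  \label{thm:overlap}
  In the model of Theorem~\ref{thm:main}, consider single-block broadcasts
  with arbitrary roots on arbitrary groups of processors. If every processor
  takes part in at most $n$ of them, all can be completed in $n+O(\sqrt
  n\log(2n)\log(pn))$ rounds. If $n/\log p\to\infty$, then $(1+o(1))n$ rounds
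  suffice.
\end{theorem}

In a \emph{multicast $h$-relation}, each processor $w$ is the root of
$h_w\leq h$ blocks and a destination of at most $h$ blocks. Since
$\sum_jd_j\leq ph$, we have
\[
  Q:=\sum_w(h-h_w)\geq\sum_j(d_j-1).
\]
Again, send blocks with one destination directly. If there is a block with
$d\geq 2$ destinations, then $Q>0$. For such a block, let
$f_d=(2d-3)/(3d-3)$. With probability $1-f_d$, choose a uniformly random
destination as distributor. This costs each destination
$(1-f_d)(d-1)/d=1/3$ sends in expectation. With probability $f_d$, choose the
distributor among all processors, taking $w$ with probability $(h-h_w)/Q$.

We have $df_d\leq d-1$ because $d^2-3d+3\geq 0$, and $f_d\leq(d-1)/3$ because
$(d-2)^2\geq 0$. In expectation, $w$ therefore sends at most
$h_w+h/3+(h-h_w)$ blocks and receives at most $h+(h-h_w)/3$ blocks. Both
numbers are at most $4h/3$. The matching lower bound is the example of
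Section~\ref{sec:examples}.

\begin{theorem}
  \label{thm:hrel}
  In the model of Theorem~\ref{thm:main}, every multicast $h$-relation has
  load at most $4h/3$. It can be completed in $4h/3+O(\sqrt
  h\log(2h)\log(ph))$ rounds, and in $(4/3+o(1))h$ rounds if $h/\log
  p\to\infty$. For even $h$ and $p$ divisible by $6$, some multicast
  $h$-relation needs at least $4h/3$ rounds.
\end{theorem}

\subsection{Interleaving given algorithms}

Lemma~\ref{lem:batch} also applies when the messages are prescribed and no
helpers may be used. Consider mutually independent algorithms, each with a
fixed pattern of at most $D$ one-ported rounds of single-block messages.
Suppose that altogether each processor sends at most $C$ and receives at most
$C$ messages.

Take a left and a right vertex for each processor and each round number
$a=0,\ldots,D-1$. The messages of one algorithm then form a matching, which
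we take as a job. Apply Lemma~\ref{lem:batch}, and put a round $a$ message of
batch $t$ into phase $t+2a$. Within an algorithm, batch numbers differ by at
most one, so all messages of a round are in earlier phases than all messages
of later rounds. There are fewer than $K+2D$ phases, and each takes at most
$C/K+Ds$ rounds. Let $\eta=\log^3(pCD)$, and let $K$ be the least power of
two that is at least $\max\{2,\sqrt{C/\eta}\}$. Then $s=O(\eta)$, and we
obtain the following.

\begin{theorem}
  \label{thm:interleave}
  Independent algorithms with fixed patterns of at most $D$ one-ported
  rounds, which together use each send port and each receive port at most $C$
  times, can be interleaved without additional messages in
  $C+O(D\sqrt{C\eta}+D^2\eta)$ rounds, where $\eta=\log^3(pCD)$.
\end{theorem}

This theorem holds on any network that supports the given algorithms. It also
gives a version of Theorem~\ref{thm:overlap} in which no block leaves its
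group. Let each root send its block to the top of a balanced binary tree, in
which the destinations are placed uniformly at random. Then $D=O(\log p)$.
Each destination sends the block at most twice, and less than once in
expectation, so Bernstein's inequality gives a placement with $C=n+O(\sqrt{n\log
p}+\log p)$. The result is a schedule with $n+O(\sqrt
n\log^{5/2}(pn)+\log^5(pn))$ rounds.

\section{A Lower Bound for Two Roots}

A single root with $n$ blocks can meet any demands in $n-1+q$ rounds by
broadcasting everything. Two roots with $n$ blocks each are in a different
position. They have to release the blocks in an order that keeps all
receivers busy, which is a discrepancy problem. We adapt the usual random-set
lower bound for discrepancy, see~\cite{Spencer}.

Let $p$ be large and $\log p\leq n\leq p^{1/4}$. Two roots hold $n$ blocks
each. Each of the other $p-2$ processors independently demands a uniformly
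random set of $n$ of the $2n$ blocks. Put $x=\sqrt{n\log p}/6$ and
$a=\ceiling{n/2-x}$. Then $1\leq x\leq n/6$ and $|a-n/2|\leq x$.

Fix a set $X$ of $n$ blocks. The binary entropy function $H_2$ satisfies
$\binom na\geq 2^{nH_2(a/n)}/(n+1)$ and $H_2(1/2-z)\geq 1-4z^2$. A given
receiver therefore demands exactly $a$ blocks of $X$ with probability
\[
  \binom na^2\Big/\binom{2n}n\geq\frac{2^{-8x^2/n}}{(n+1)^2}
  =\frac{p^{-2/9}}{(n+1)^2}.
\]
The probability that some $X$ has no such receiver is at most
$4^n\exp(-(p-2)p^{-2/9}/(n+1)^2)$. This is less than one for large $p$, since
$n^3\leq p^{3/4}$ and $3/4<7/9$. Fix demands for which every $X$ has such a
receiver, and ignore blocks that nobody demands. Each processor is involved
in at most $n$ blocks and each receiver demands exactly $n$, so $L=n$.

In any schedule, at most $n$ blocks have left their roots after $\floor{n/2}$
rounds. Extend them to a set $X$ of $n$ blocks. Some receiver demands $n-a$
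blocks outside $X$, and it needs one further round for each. The schedule
thus has at least $\floor{n/2}+n-a\geq n+x-3/2$ rounds.

\begin{theorem}
  \label{thm:lower}
  For all sufficiently large $p$ and all integers $n$ with $\log p\leq n\leq
  p^{1/4}$, there is a multicast problem with two roots, in which every
  processor is root or destination of at most $n$ blocks, such that $L=n$ and
  \[
    \OPT\geq n+\tfrac16\sqrt{n\log p}-\tfrac32 .
  \]
\end{theorem}

Taking $n=\floor{p^{1/4}}$ shows that the square root in
Theorems~\ref{thm:main} and~\ref{thm:overlap} cannot be replaced by a smaller
power, whatever polylogarithmic factors are allowed.

\section{Open Problems}

Is $\OPT\leq L+O(\sqrt{L\log p}+\log p)$ for all instances? Our additional
logarithms come from the entropy bound, the Haar scales and the size classes.
Theorem~\ref{thm:lower} bounds the distance between $\OPT$ and $L$, and leaves
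open whether a polynomial-time algorithm can come closer to $\OPT$ itself.

Unlike the circulant broadcast schedules of~\cite{Traff22,Traff24}, our
schedules are computed from the whole instance. Their constants are large,
and we have not implemented them. It would be useful to have comparable
schedules that each processor computes from local information. The
half-duplex model is also left open, since its rounds are matchings in a
non-bipartite graph and K\"onig's theorem does not apply.

\section{Summary}

In fully connected, $1$-ported, bidirectional networks with forwarding, the
optimal number of rounds for any multicast problem equals the value $L$ of a
linear program up to an additive $O(\sqrt L\log(2L)\log(pL))$. Schedules
within a factor $1+o(1)$ of optimal can be found in expected polynomial time
as soon as $L/\log p\to\infty$. The load is at most $n$ for overlapping
broadcasts with $n$ blocks per processor, and at most $4h/3$ for multicast
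$h$-relations. A square-root term is unavoidable in general, even with only
two roots.

\end{document}
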